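# Convexification of non-convex mixed integer quadratic programs with nearly the fewest integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract** An exact convexification scheme is presented for bounded rational mixed integer quadratic programs whose Hessian is positive semidefinite on the continuous variables. Consider any feasible instance with $n$ variables, of which $n_d$ are integer. The scheme produces a convex mixed integer quadratic program with at most $O(n_d\log n)$ more integer variables than the best mixed integer convex formulation, of any size, of the epigraph of that instance. This excess does not depend on the coefficients or on the ranges of the variables. When the only constraints are bounds, the reformulation has polynomial size and is found in time $2^{O(n_d)}$ times a polynomial, or in polynomial time with excess $O(n_d^2+n_d\log n)$. Under general linear constraints it is found in polynomial time for each fixed $n_d$.

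**Keywords** Mixed integer programming · Quadratic programming · Linear transformation · Convex reformulation · Geometry of numbers

## 1 Introduction

In this paper we ask how many integer variables are needed to convexify a given non-convex mixed integer quadratic program (MIQP). A bounded MIQP has an exact convex reformulation whenever the continuous part of its Hessian is positive semidefinite. Billionnet et al. [1] obtain one by writing every integer variable in binary. Xia and Han [2] give another encoding for box constrained problems. Newby and Ali [3,4] first apply a linear transformation which preserves the mixed integer points. In [4] they combine it with the scheme of Pörn et al. [5], and attribute the cases in which their method is faster to its smaller number of variables. In all of these schemes the number of integer variables grows with the ranges of the variables. They leave open how much a transformation can save, and whether a quite different reformulation could save more.

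A general lower bound is the midpoint lemma of Lubin et al. [6]. Suppose that the quadratic part of the objective is negative on all differences of $\omega$ feasible points. Then every mixed integer convex formulation of the epigraph has at least $\log_2\omega$ integer variables. Nothing in this argument suggests that the bound is attainable, least of all by a small formulation. Indeed, for several combinatorial polytopes, small size and few integer variables are incompatible [7]. The tools closest to ours come from work on algorithms. Del Pia [8,9] combines diagonalisation with lattice flatness to approximate MIQPs. Ari and Hildebrand [10] use the sign of the quadratic form on integer differences to solve pure integer problems in fixed dimension. These papers do not study the number of integer variables in a reformulation.

We show that, for every feasible bounded rational MIQP in the class above, the least number $\mu$ of integer variables satisfies
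$$\log_2\omega\le\mu\le\log_2\omega+O(n_d\log n),$$
where $\omega$ is taken as large as possible. The upper bound is attained by a convex MIQP. This MIQP has polynomial size if the only constraints are bounds (Theorem 4.5) or if $n_d$ is fixed (Theorem 5.1). To our knowledge, no earlier convexification of problems with general integer variables has such an instance by instance guarantee. The answer depends on the arithmetic of the Hessian and not only on its approximate spectrum, as Sect. 6 shows.

The scheme alternates between shrinking an ellipsoid in directions of positive curvature and slicing it along a thin integral direction. The same run gives the reformulation and a midpoint set which certifies it. Long binary expansions are declared integer only where the curvature is negative. In directions of positive curvature the digits are continuous variables, and the curvature itself penalises fractional values. This step adapts the sawtooth construction of Yarotsky [11] and Beach et al. [12], together with the flow formulation of dynamic programs [13].

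Section 2 constructs the transformation and Sect. 3 extracts a lower bound from it. Sections 4 and 5 give the convexification. Section 6 contains examples and limitations, and Sect. 7 concludes.

## 2 The linear transformation

The problem to be convexified is
$$\min_x\ f(x)=\tfrac12x^THx+g^Tx\quad\text{s.t.}\quad Ax\le b,\quad x^L\le x\le x^U,\quad x\in\Lambda=\mathbb R^{n_c}\times\mathbb Z^{n_d}.\tag{1}$$
**Throughout, the data are rational with encoding length $L$, the feasible set $X$ is non-empty, $n=n_c+n_d\ge2$, and the leading $n_c\times n_c$ block $H_{cc}$ of $H$ is positive semidefinite.** The last condition is vacuous for pure integer problems. Put $q(x,y)=\frac12x^THy$, $q(x)=q(x,x)$ and $C=\mathbb R^{n_c}\times\{0\}$. Logarithms are to base 2.

A *convexification with $k$ integer variables* is a convex set in variables $(x,\theta,y,z)$, with $z\in\mathbb R^k$, whose points with $z\in\mathbb Z^k$ project exactly onto
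$$\{(x,\theta):x\in X,\ \theta\ge f(x)\}.$$
Original variables which remain integer are counted in $k$. A convex MIQP gives a convexification if, with $x$ fixed, its minimum is $f(x)$ for $x\in X$ and it is infeasible otherwise. Let $\mu$ be the least possible $k$.

Let $\omega$ be the supremum of the sizes of subsets of $X$ in which $q(x-x')<0$ for all distinct $x,x'$. For such a pair,
$$f\big(\tfrac12(x+x')\big)=\tfrac12\big(f(x)+f(x')\big)-\tfrac14q(x-x')>\tfrac12\big(f(x)+f(x')\big).$$
The vectors $z$ representing $(x,f(x))$ and $(x',f(x'))$ must therefore differ modulo 2. This is the midpoint lemma [6], and it gives
$$\mu\ge\log\omega.\tag{2}$$

For a positive definite form $F$ on a subspace $V$, write $\|x\|_F=\sqrt{F(x)}$. The *width* of a linear functional $c$ on $V$ is $\|c\|_F^*=\max\{c(x):F(x)\le1\}$. If $V\supseteq C$ is rational, call $c$ *integral* when it takes integer values on $\Lambda\cap V$. We use two known facts, applied to the lattice $(\Lambda\cap V)/C$.

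- **(F1)** If all non-zero integral functionals have width at least $w$, then every point of $V$ is within $F$-distance $n/(2w)$ of $\Lambda\cap V$ [14].
- **(F2)** A non-zero integral functional of width at most $\gamma$ times the minimum can be found in polynomial time for $\gamma=2^{n_d}$ [15], and in time $2^{O(n_d)}$ times a polynomial for $\gamma=2$ [16].

Call $X$ *$\kappa$-rounded*, for an integer $\kappa\ge1$, if the input includes $\kappa$ and a rational positive definite form $G_0$ with
$$\Lambda\cap\{x:\|x\|_{G_0}\le1/\kappa\}\ \subseteq\ X\ \subseteq\ \{x:\|x\|_{G_0}\le1\}.$$
We assume this up to and including Theorem 4.4. Boxes and general polytopes are then reduced to this case. Fix
$$\delta=\frac1{8n},\qquad W=2^{16}n^4\kappa\gamma.$$

A *state* $(V,G,t,P)$ consists of rational subspaces $P\subseteq V$ with $C\subseteq V$, a rational positive definite form $G$ on $V$, and a rational $t>0$, such that
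$$q\preceq tG\ \text{ on }V,\qquad q(p,x)=tG(p,x)\quad(p\in P,\ x\in V).$$
With each state we associate the form
$$F=2G-q/t.$$
Then $G\preceq F$ and $-tF\preceq q\preceq tF$, so $|q(x,y)|\le t\|x\|_F\|y\|_F$. Also $F(p,\cdot)=G(p,\cdot)$ for $p\in P$. Hence $P$ has the same orthogonal complement $Y$ in $V$ for $q$, $G$ and $F$.

**Lemma 2.1** *Given a state and a rational $\eta\in(0,\frac14]$, there is a state $(V,G^+,t/2,P^+)$ with*
$$G\preceq G^+\preceq2(1+\eta)G,\qquad \operatorname{dist}_{G^+}(x,P^+)^2\le(1+\eta)\operatorname{dist}_G(x,P)^2\quad(x\in V).\tag{3}$$
*Its associated form satisfies $F^+\preceq3F$.*

*Proof* First ignore rationality. Take a $G$-orthonormal basis of $Y$ in which $2q/t$ is diagonal, with entries $\nu_i\le2$. Let $P^+$ be spanned by $P$ and the basis vectors with $\nu_i>1+\eta/4$. Let $Q$ be the $q$-orthogonal projection onto $P^+$. With $\tilde G=G$, put
$$G^+(x)=\frac2t\,q(Qx)+\Big(1+\frac\eta2\Big)\tilde G(x-Qx).\tag{4}$$
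This gives $q(p,x)=\frac t2G^+(p,x)$ for $p\in P^+$. In particular $G^+=2G$ on $P$, and $P$ remains orthogonal to $Y$. The second term of (4) is $\operatorname{dist}_{G^+}(x,P^+)^2$.

It therefore suffices to check the inequalities on $Y$. There $G^+$ is diagonal with entries in $[1+\eta/4,2]$, and the second term of (4) is at most $(1+\eta/2)G$. This proves (3). On $\ker Q$ we have $2q/t\preceq(1+\eta/4)G$, which proves $q\preceq\frac t2G^+$. Each of these checks has a margin of at least $\eta G/4$. Finally, $F^+=2G^+-2q/t\preceq2F+4\eta G\preceq3F$.

The equalities above hold for any positive definite $\tilde G$ and any $P^+\supseteq P$ on which $q$ is positive definite. We may thus use an approximate diagonalisation, computed in polynomial time by Jacobi's method [9]. We then round the new vectors and $\tilde G$ to $N$ binary places in an integer basis of $V$. In the diagonalising basis, the linear system defining $Q$ has matrix at least $I$. So the errors are at most $2^{-N}$ times a fixed polynomial in $n$ and the norms of the matrices of $G$, $G^{-1}$ and $q/t$. The margins absorb them for $N$ logarithmic in these quantities and $1/\eta$. This precision does not depend on the encoding lengths of $G$ and $P$. □

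**Algorithm 1** The transformation selection algorithm

i. Choose a rational $t_0>0$ of polynomial size with $-t_0G_0\preceq q\preceq t_0G_0$. Start from $(\mathbb R^n,G_0,t_0,\{0\})$ and set $i=j=1$.

ii. If $q$ is positive semidefinite on $V$, set $J=j-1$ and $V_{J+1}=V$, and stop.

iii. Find $c$ by (F2), using the form $F$. If $\|c\|_F^*>W$, go to step v.

iv. *(Slice.)* Multiply $c$ by a power of two so that $W/2\le\|c\|_F^*\le W$. Record $c_j=c$, the current state $(V_j,G_j,t_j,P_j)$ and its form $F_j$. Intersect $V$ and $P$ with $\ker c$ and restrict $G$. Increase $j$ by one and go to step ii.

v. *(Halve.)* Apply Lemma 2.1 with $\eta=1/(4i^2)$. Increase $i$ by one and go to step ii.

Since $q$ is positive semidefinite on $C$, we have $J\le n_d$. The subspaces $V_1\supset\dots\supset V_{J+1}$ become coordinate subspaces after a unimodular change of the integer variables, as used in [4].

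The form $G$ never decreases, and $\prod_i(1+1/(4i^2))\le2$. Hence in every state
$$G_0\preceq G\preceq2(t_0/t)G_0\quad\text{on }V.\tag{5}$$
Just before a halving, all non-zero integral functionals have $F$-width above $W/\gamma$. Just after it they have $F$-width above $W/(2\gamma)$. By (F1), at both moments
$$\operatorname{dist}_F(x,\Lambda\cap V)\le\frac{n\gamma}W\le\frac1{8n\kappa}\qquad(x\in V).\tag{6}$$

**Lemma 2.2** *Algorithm 1 stops after polynomially many steps, and all of its data have polynomial size.*

*Proof* Consider a state about to be halved. By (6), the points of $\Lambda\cap V$ with $F$-norm at most 1 span $V$. Otherwise a point of norm $\frac12$ orthogonal to their span would violate (6). These points have $G_0$-norm at most 1, so their integer parts have polynomial size. Together with $C$, these integer parts give a basis of $V$ of polynomial size.

Let $R$ be the radical of $q$ on $V$. If $R+C=V$, then $q$ would be positive semidefinite on $V$. So some non-zero integral functional $c$ of polynomial size vanishes on $R+C$. It equals $q(v,\cdot)$ for some $v\in V$ of polynomial size. By (5) we have $tF\preceq5t_0G_0$, and so
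$$1<(\|c\|_F^*)^2\le t^2F(v)\le5\,t\,t_0\,G_0(v).$$
Thus $t\ge2^{-\operatorname{poly}(L)}$ throughout, which bounds the number of halvings.

It follows that each $c_j$ has Euclidean norm at most $2^{\operatorname{poly}(L)}$ on $V_j$. A slice multiplies the determinant of $(\Lambda\cap V)/C$ by at most this norm. Hence every $V_j$ has a Hermite basis of polynomial size, and every $c_j$ has polynomial size. By (5), the precision needed in Lemma 2.1 is then bounded by one polynomial for the whole run.

At most $n+J$ vectors are ever added to $P$, because each raises its dimension and each slice lowers it by at most one. The current $P$ consists of those combinations of the added vectors whose partial sums satisfy the slicing equations. This is a linear system of polynomial size, so $P$ has a basis of polynomial size. Formula (4) then bounds the size of $G$. □

## 3 A lower bound obtained from the transformation

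For each slice define
$$\sigma_j=\|c_j\|_{F_j}^*,\qquad\rho_j=\|c_j\|_{G_j}^*/\sigma_j\ \ge1.$$
The ratio $\rho_j$ measures how much the negative curvature narrows the ellipsoid in the direction $c_j$. The following theorem shows that the effects of the slices multiply.

**Theorem 3.1** *If $X$ is $\kappa$-rounded, then $\omega\ge\prod_{j=1}^J\rho_j/(8n\kappa)$.*

*Proof* Put $N_j=\lfloor\rho_j/(8n\kappa)\rfloor$. If $t_j=t_0$, then $F_j\preceq3G_j$ and $N_j=0$. Such indices can be ignored.

For every other $j$, let $V_j^\circ,G_j^\circ,F_j^\circ$ belong to the state just after the halving which produced $t_j$. Only slices occur between that halving and slice $j$. So $G_j$ and $F_j$ are restrictions of $G_j^\circ$ and $F_j^\circ$.

Choose $z_j\in V_j$ with $c_j(z_j)=4\sigma_j$ and $\|z_j\|_{G_j}=4/\rho_j$. For $k\in\{0,\dots,N_j\}$ we have $\|kz_j\|_{G_j}\le1/(2n\kappa)$. By (6) there is a point $v_j(k)\in\Lambda\cap V_j^\circ$ with
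$$\|v_j(k)-kz_j\|_{F_j^\circ}\le\frac1{8n\kappa}.$$
Every sum $\sum_jv_j(k_j)$ lies in $\Lambda$ and has $G_0$-norm at most $1/\kappa$. It therefore lies in $X$.

Take two tuples $(k_l)$ and $(k_l')$, and let $j$ be the first index at which they differ. Write the difference of the two sums as $\Delta=\Delta_0+E$, where
$$\Delta_0=\sum_{l\ge j}(k_l-k_l')z_l\in V_j$$
and $E$ is a sum of at most $2n$ rounding errors with indices $l\ge j$. Since $G$ never decreases, $\|\Delta_0\|_{G_j}\le\frac12$. Since $c_j(z_l)=0$ for $l>j$, we have $|c_j(\Delta_0)|\ge4\sigma_j$, and hence $\|\Delta_0\|_{F_j}\ge4$.

For $l\ge j$ and $x\in V_l^\circ$,
$$F_j^\circ(x)=2G_j^\circ(x)-q(x)/t_j\le2F_l^\circ(x)+|q(x)|/t_l\le3F_l^\circ(x).$$
Thus $\|E\|_{G_j^\circ}\le\|E\|_{F_j^\circ}\le\frac12$. It follows that $\|\Delta\|_{G_j^\circ}\le1$ and $\|\Delta\|_{F_j^\circ}\ge\frac72$, so
$$q(\Delta)=t_j\big(2G_j^\circ(\Delta)-F_j^\circ(\Delta)\big)<0.$$
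We have found $\prod_j(N_j+1)$ points of $X$ with $q$ negative on all their differences. □

## 4 Approach used when the feasible set is rounded or is a box

We now construct a convex MIQP with about $\sum_j\log\rho_j$ integer variables.

### 4.1 Decomposition of the objective

Consider one slice and drop the index $j$. Put $V'=V\cap\ker c$ and $P'=P\cap\ker c$. Choose three rational vectors of polynomial size.

- The vector $e\in V$ is $F$-orthogonal to $V'$ and has $c(e)=1$. Thus $\|e\|_F=1/\sigma$.
- The vector $p\in P$ is $G$-orthogonal to $P'$ and has $\delta/2\le\|p\|_G\le\delta$. If $P'=P$, take $p=0$.
- The vector $m\in Y$ is $G$-orthogonal to $Y\cap V'$ and has $\delta\sigma/2\le c(m)\le\delta\sigma$. If $Y\subseteq V'$, take $m=0$.

Variables and terms which belong to a zero vector are omitted below. For $w\in V$ and any numbers $\alpha,\zeta,u$, define
$$a=\alpha m+\tfrac12\zeta p,\qquad\lambda=G(p,w-a)/G(p),\qquad r=w-a-up,$$
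$$s=c(r),\qquad w'=r-se\in V',\qquad\ell=q(e,r+w').$$
Since $q(p,w-a)=\lambda q(p)$, we have the identity
$$q(w)=q(a,2w-a)+q(p)(2u\lambda-u^2)+s\ell+q(w').$$
Apply it to each slice, with $w_1=x$ and $w_{j+1}=w_j'$. This gives
$$q(x)=q(w_{J+1})+\sum_{j=1}^J\Big(q(a_j,2w_j-a_j)+q(p_j)(2u_j\lambda_j-u_j^2)+s_j\ell_j\Big).\tag{7}$$
All of $a_j,w_j,\lambda_j,s_j,\ell_j$ are linear in $(x,\alpha,\zeta,u)$. The term $q(w_{J+1})$ is convex in these variables, because $w_{J+1}\in V_{J+1}$.

**Lemma 4.1** *For each $x\in X$ there are $\alpha_j,u_j\in\mathbb Z$ and $\zeta_j\in\{0,1\}$ such that, for all $j$,*
$$|\alpha_j|\le32n\rho_j,\quad|u_j|\le33n\sqrt{t_0/t_j},\quad|\lambda_j-u_j|\le\tfrac14,\quad|s_j|\le\tfrac14W,\quad|\ell_j|\le18t_j/W.\tag{8}$$

*Proof* At a slice, write $w=\lambda^\circ p+\nu m+w^\circ$ with $w^\circ\in P'\oplus(Y\cap V')$. This decomposition is $G$-orthogonal. Let $\alpha$ be $\nu$ rounded towards zero. Choose $u$ and $\zeta$ with $|\lambda^\circ-\zeta/2-u|\le\frac14$, and note that $\lambda=\lambda^\circ-\zeta/2$.

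We have $|c(p)|\le\sigma\|p\|_F=\sigma\|p\|_G\le\delta\sigma$. Hence $|s|\le2\delta\sigma\le W/4$ and $\|se\|_G\le2\delta$. As $|\nu-\alpha|\le|\nu|$, it follows that
$$\operatorname{dist}_G(w',P')\le\operatorname{dist}_G(w,P)+3\delta,\qquad\|w'\|_G\le\|w\|_G+3\delta.$$

Now follow the two quantities $\operatorname{dist}_G(w,P)$ and $\sqrt{t/t_0}\,\|w\|_G$ through the run. Both are at most 1 initially. A slice adds at most $3\delta$ to each, and by (3) a halving multiplies each by at most $\sqrt{1+\eta}$. So both stay at most $\sqrt2(1+3n\delta)<2$.

The second quantity gives $|\lambda^\circ|\le32n\sqrt{t_0/t}$, which bounds $u$. The first gives $|\nu|c(m)\le2\rho\sigma$, which bounds $\alpha$.

Finally, $F(e,w')=0$ implies $q(e,w')=2tG(e,w')$. The vector $e$ is $F$-orthogonal, and hence $G$-orthogonal, to $P'$. Therefore
$$|q(e,w')|\le2t\|e\|_G\operatorname{dist}_G(w',P')\le4t/\sigma.$$
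Also $|s\,q(e)|\le2\delta t/\sigma$. So $|\ell|=|2q(e,w')+s\,q(e)|\le9t/\sigma\le18t/W$. □

We can afford to write $\alpha_j$ in binary. We cannot afford to do so for $u_j$, and $s_j$ may take exponentially many values. The next two lemmas handle these terms. For $\beta\in[0,1]^N$, put
$$\phi(\beta)=\sum_i\min(\beta_i,1-\beta_i).$$

### 4.2 Two linear systems

Write an integer $u\in[0,2^K)$ as $\sum_{i=1}^Kd_i2^{K-i}$ with $d_i\in\{0,1\}$, and put $d_0=1$. The *code* of $u$ is the vector $\beta\in\{0,1\}^K$ with $\beta_i=1$ exactly when $d_i=d_{i-1}$. It is a Gray code, and $d_i$ is determined by $\beta_i$ and $d_{i-1}$.

**Lemma 4.2** *There is a linear system of size polynomial in $K$, in variables $\lambda$, $\tau$, $\beta\in[0,1]^K$ and further continuous variables, with the following properties. Let $u\in[0,2^K)$ be an integer and let $|\lambda-u|\le\frac14$. Then:*

*(a) there is a solution in which $\tau=2u\lambda-u^2$ and $\beta$ is the code of $u$;*

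*(b) every solution has $\tau\ge2u\lambda-u^2+\frac12\phi(\beta)$.*

*Proof* Put $h_i=2^{K-i}$ and $y_0=\lambda+\frac12$. For $i=1,\dots,K$ impose
$$y_{i-1}-h_i=y_i^+-y_i^-,\qquad y_i=y_i^++y_i^-\le h_i,\qquad y_i^+\ge\tfrac14\beta_i,\qquad y_i^-\ge\tfrac14(1-\beta_i),$$
and set $\tau=(2^K-1)y_0+\sum_{i=1}^Kh_i(y_i-h_i)$.

Let $y_0^*=y_0$ and $y_i^*=|y_{i-1}^*-h_i|$. By induction, $y_i^*$ equals $y_0\bmod h_i$ if $d_i=1$, and $h_i-(y_0\bmod h_i)$ otherwise. So each $y_i^*$ is at distance at least $\frac14$ from the integers, and $y_{i-1}^*>h_i$ exactly when $d_i=d_{i-1}$. Hence $y^*$ and the code of $u$ give a solution. Summing the identities $(y_{i-1}^*)^2-(y_i^*)^2=2h_iy_{i-1}^*-h_i^2$ shows that its value is
$$\tau=(y_0-\tfrac12)^2-(y_K^*-\tfrac12)^2=\lambda^2-(\lambda-u)^2.$$
This proves (a).

In an arbitrary solution, put
$$\varepsilon_i=y_i-|y_{i-1}-h_i|=2\min(y_i^+,y_i^-)\ge\tfrac12\min(\beta_i,1-\beta_i).$$
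Define $\Psi_K(y)=y$ and $\Psi_i(y)=h_iy+\Psi_{i+1}(|y-h_{i+1}|)$. By downward induction, all slopes of $\Psi_i$ lie in $[1,2h_i-1]$. Thus $\Psi_i(y_i)\ge\Psi_i(|y_{i-1}-h_i|)+\varepsilon_i$. Applying this for $i=K,\dots,1$ gives $\sum h_iy_i\ge\sum h_iy_i^*+\sum\varepsilon_i$, which proves (b). □

Shifting $u$ and $\lambda$ by the same integer changes $\lambda^2-(\lambda-u)^2$ by an affine function of $\lambda$. The lemma therefore applies to any range of $2^K$ consecutive integers, with the digits of $u$ understood to be those of the shifted integer.

**Lemma 4.3** *Let $\beta\in\{0,1\}^N$ determine binary digits $d_1,\dots,d_N$, where $d_0=1$ and each $d_i$ is a given function of $\beta_i$ and $d_{i-1}$. Let $\psi=\sum_{i=0}^N\theta_id_i$ have rational coefficients, and let $B>0$ be rational. There is a function $\Phi:\{0,1\}^N\to[0,2)$ with $\Phi\equiv\psi\pmod1$, and a linear system of polynomial size in continuous variables including $\beta\in[0,1]^N$, $\ell\in[-B,B]$, $\xi$ and $\pi$, such that:*

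*(a) if $\beta$ is binary and $|\ell|\le B$, there is a solution with $\xi=\Phi(\beta)$ and $\pi=\xi\ell$;*

*(b) every solution has $|\pi-\xi\ell|\le4B\,\phi(\beta)$.*

*Proof* Round $\theta_i$ down to a multiple $\tilde\theta_i$ of $1/(N+1)$, and put
$$\Phi=\Big(\sum_i\tilde\theta_id_i\bmod1\Big)+\sum_i(\theta_i-\tilde\theta_i)d_i.$$
Form a layered graph whose nodes in layer $i$ record $d_i$ and $\sum_{k\le i}\tilde\theta_kd_k\bmod1$. Each layer has at most $2(N+1)$ nodes. Two arcs leave each node of layer $i-1$, labelled by the value of $\beta_i$, with weight $(\theta_i-\tilde\theta_i)d_i$. Join each node of layer $N$ to a sink, with weight equal to its recorded residue plus $\theta_0-\tilde\theta_0$. The paths from source to sink correspond to the binary vectors $\beta$, and have weight $\Phi(\beta)$.

Take two non-negative flows in this graph, with values $v^+$ and $v^-$ and total weights $\xi^+$ and $\xi^-$. Impose
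$$v^++v^-=1,\qquad\ell=B(v^+-v^-),\qquad\xi=\xi^++\xi^-,\qquad\pi=B(\xi^+-\xi^-).$$
Let $\beta_i$ be the combined flow on the arcs labelled 1 which enter layer $i$. Sending both flows along one path proves (a).

For (b), decompose the flows into paths and let $\beta^*$ be a binary vector nearest to $\beta$. The paths which differ from $\beta^*$ in position $i$ carry $\min(\beta_i,1-\beta_i)$ units of flow. So the paths other than $\beta^*$ carry at most $\phi(\beta)$ units. Hence $|\pi-\Phi(\beta^*)\ell|\le2B\phi(\beta)$ and $|\xi-\Phi(\beta^*)|\le2\phi(\beta)$, and (b) follows. □

The constant in (b) does not depend on $N$. This is what keeps the excess number of integer variables independent of the encoding length.

### 4.3 The convex problem

**Theorem 4.4** *If $X$ is $\kappa$-rounded, then problem (1) has a convexification by a convex MIQP of polynomial size with at most $\log\omega+O(n_d\log(n\kappa\gamma))$ integer variables. It is computed in polynomial time, apart from polynomially many uses of (F2).*

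*Proof* We linearise the three terms of the sum in (7), and then check exactness.

*The first two terms.* Keep $x$ and all constraints of (1). For each $j$ introduce a binary variable $\zeta_j$, a binary expansion of $\alpha_j$, and one bounded general integer variable $u_j$, with ranges covering (8). Impose $|\lambda_j-u_j|\le\frac14$.

The product of a binary variable and a bounded linear function is represented exactly by the four McCormick inequalities [17]. This handles $q(a_j,2w_j-a_j)$. For the second term add the system of Lemma 4.2, with continuous variables $\tau_j$ and $\beta^j$.

*The values of $s$.* Suppose for now that $x\in X$ and that $\alpha,\zeta,u$ are chosen by Lemma 4.1. Extend each $c_j$ to an integral functional on $\mathbb R^n$. This is possible because $V_j$ is rational and contains $C$. By the definition of $s_j$,
$$s_j+\sum_{i<j}c_j(e_i)s_i+\sum_{i\le j}c_j(a_i+u_ip_i)=c_j(x)\in\mathbb Z.$$
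Write this as $Ts+o\in\mathbb Z^J$, where $T$ is unit lower triangular and $o_j$ is the last sum. Integer column operations give a unit lower triangular integer matrix $U$ such that all entries of $M=T^{-1}U$ have absolute value at most 1. With $\psi=-U^{-1}o$ we obtain
$$M^{-1}s\equiv\psi\pmod{\mathbb Z^J}.$$
Each $\psi_i$ is affine in the binary digits of $\alpha_k,\zeta_k,u_k$ for $k\le i$. Apply Lemma 4.3 to $\psi_i$. Its input string consists of the binary variables for $\alpha_k$ and $\zeta_k$ and the codes $\beta^k$, for $k\le i$. Call the resulting function $\Phi_i$. Then
$$v=s-M\Phi\in M\mathbb Z^J,\qquad|v_j|\le\tfrac14W+2n\le W.\tag{9}$$

*Encoding $v$.* Put $b_0=\lceil\log W\rceil+3$. We construct one affine function of $Jb_0$ binary variables whose values include every $v$ satisfying (9). Suppose that $v_1,\dots,v_{j-1}$ have been expressed in this way. Since $(M^{-1}v)_j\in\mathbb Z$, the number $v_j$ is congruent modulo 1 to an affine function of these earlier binary variables. Reduce its coefficients to $[0,1)$ and call the result $\chi_j$. Then $v_j-\chi_j$ is an integer of absolute value at most $W+1+Jb_0<2^{b_0-1}$. We expand it using $b_0$ new binary variables.

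*The third term.* For each pair $i\le j$, add a copy of the system of Lemma 4.3 for $\Phi_i$, with $\ell=\ell_j$ and $B=18t_j/W$. Call its outputs $\xi_{ij}$ and $\pi_{ij}$. Impose
$$s_j=v_j+\sum_{i\le j}M_{ji}\xi_{ij},\qquad\Pi_j=v_j\ell_j+\sum_{i\le j}M_{ji}\pi_{ij},$$
where $v_j\ell_j$ is represented exactly by McCormick inequalities. The new objective is
$$\hat f=g^Tx+q(w_{J+1})+\sum_{j=1}^J\Big(q(a_j,2w_j-a_j)+q(p_j)\tau_j+\Pi_j\Big).$$
After the substitutions above, this is a linear function plus the convex quadratic $q(w_{J+1})$. All constraints are linear and all variables are bounded.

*Exactness.* Let $x\in X$. Lemmas 4.1, 4.2(a) and 4.3(a), together with (9), give a feasible point at which $\hat f=f(x)$.

Conversely, take any feasible point, so that $x\in X$. Put $\phi_i=\phi(\beta^i)$, with $\phi_i=0$ if $p_i=0$. The declared binary variables contribute nothing to $\phi$. So Lemma 4.3(b) gives
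$$|\Pi_j-s_j\ell_j|\le\sum_{i\le j}|\pi_{ij}-\xi_{ij}\ell_j|\le\frac{72\,n\,t_j}{W}\sum_{i\le j}\phi_i.$$
If $p_i\ne0$, then $q(p_i)=t_iG_i(p_i)\ge t_i\delta^2/4$. Also $t_j\le t_i$ for $j\ge i$. Identity (7) holds for all values of the variables, so Lemma 4.2(b) yields
$$\hat f-f(x)\ \ge\ \sum_it_i\phi_i\Big(\frac{\delta^2}8-\frac{72n^2}W\Big)\ \ge\ 0.$$
The last inequality uses $W\ge2^{16}n^4>72\cdot512\,n^4$.

*Counting.* There are $n_d$ original integer variables. Slice $j$ adds $u_j$, $\zeta_j$, at most $\log\rho_j+O(\log n)$ binary variables for $\alpha_j$, and $b_0$ binary variables for $v_j$. The total is $\sum_j\log\rho_j+O(n_d\log W)$. Theorem 3.1 gives the stated bound.

By Lemma 2.2, all expansions have polynomial length. All coefficients arise from data of polynomial size by triangular elimination and by composing at most $n$ affine maps. The size and the running time are therefore polynomial. □

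**Theorem 4.5** *Suppose that $H_{cc}\succeq0$ and that the only linear constraints in the feasible problem (1) are the bounds. Then a convexification by a convex MIQP of size $L^{O(1)}$ can be computed*

*(a) in time $2^{O(n_d)}L^{O(1)}$, with at most $\log\omega+O(n_d\log n)$ integer variables;*

*(b) in time $L^{O(1)}$, with at most $\log\omega+O(n_d^2+n_d\log n)$ integer variables.*

*By (2), both bounds also hold with $\mu$ in place of $\log\omega$.*

*Proof* Round the bounds of the integer variables inwards and eliminate fixed variables. Move the origin to the centre of the box, rounded down in the integer coordinates. Put
$$G_0(x)=\frac1n\sum_i\frac{x_i^2}{(x_i^U-x_i^L)^2}.$$
Then $G_0\le1$ on the box. A point of $\Lambda$ with $\|x\|_{G_0}\le1/(2n)$ has $|x_i|\le(x_i^U-x_i^L)/2$ for all $i$, and so lies in the box. Thus $X$ is $2n$-rounded. Apply Theorem 4.4 with $\gamma=2$ for (a), and with $\gamma=2^{n_d}$ for (b). □

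## 5 Approach used when general linear constraints are present

The constraints $Ax\le b$ can simply be appended to the formulation of Theorem 4.5. The guarantee then refers to the box, whose value of $\omega$ may be much larger than that of $X$. To obtain a guarantee for $X$ itself, we first split $X$ as in Lenstra's algorithm [18].

**Theorem 5.1** *Every feasible rational problem (1) with $H_{cc}\succeq0$ satisfies*
$$\log\omega\le\mu\le\log\omega+O(n_d\log n),$$
*with an absolute implied constant. The upper bound is attained by a convex MIQP. For each fixed $n_d$, this MIQP has polynomial size and is computed in polynomial time.*

*Proof* We first cover $X$ by at most $(8n^3+1)^{n_d}$ subsets, each an injective affine image of a $5n^2$-rounded set.

By [19, Theorem 1], in polynomial time one either finds that a rational polytope has no mixed integer point, or represents it as an injective affine image of a full-dimensional polytope with corresponding mixed integer points. The number of integer variables does not increase. It decreases if the polytope satisfies a non-trivial equation in the integer variables alone. The map sends continuous directions into $C$, so the hypothesis on $H_{cc}$ is preserved.

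For a full-dimensional polytope, one computes in polynomial time a form $G$ and two concentric $G$-balls, of radii 1 and $2n^2$, between which the polytope lies [20, Sect. 4.6]. If no integer variables remain, the set is rounded about their centre. Otherwise apply (F2) to $G$ with $\gamma=2$.

- If the functional found has width at most $2n$, it takes at most $8n^3+1$ integer values on the polytope. Recurse on the corresponding sections, each of which has fewer integer variables.
- Otherwise all non-zero integral functionals have width above $n$. By (F1), some mixed integer point lies within distance $\frac12$ of the centre, and a closest vector computation [16] finds one. With this point as origin and $G$ rescaled, the set is $5n^2$-rounded.

The recursion has depth at most $n_d$, which gives the cover. Apply Theorem 4.4 with $\gamma=2$ to each piece. Its proof uses $n$ only as an upper bound on the dimension, and the value of $\omega$ for a piece is at most that for $X$.

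We join the formulations disjunctively [21]. Give piece $k$ its own copy of the variables, and multiply all its right-hand sides and constant terms by a weight $\vartheta_k\ge0$, where $\sum_k\vartheta_k=1$. Assign distinct binary strings of length $O(n_d\log n)$ to the pieces, and require the $\vartheta$-weighted average of these strings to be integral. This forces $\vartheta$ to be a unit vector. All inactive copies then vanish, since the polyhedra are bounded.

Let $x$ and the objective be the sums of their copies. The objective is again a convex quadratic. For each $i$, require only the sum over the pieces of their $i$th integer variables to be integral. The result is a convexification with at most $\log\omega+O(n_d\log n)$ integer variables. For fixed $n_d$, every step takes polynomial time. The lower bound is (2). □

## 6 Examples and limitations

**The saving can be unbounded.** Let $X=\{0,\dots,N\}^2$ and
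$$q(x)=(x_1-Nx_2)(x_1-2Nx_2).$$
This form is indefinite. However, $q(d)<0$ requires $N<d_1/d_2<2N$, which no difference of points of $X$ satisfies. So $\omega=1$, and Theorem 4.5 gives a formulation of size $(\log N)^{O(1)}$ with a bounded number of integer variables. Binary expansion as in [1] uses about $2\log N$.

Partitioning $X$ into sets on whose affine hulls $q$ is convex cannot match this, whatever linear transformation is applied first. Each such set lies on a line, so at least $N+1$ sets are needed.

**Nearby Hessians can behave differently.** On the same set $X$, the form $-(x_1-x_2)^2$ has $\omega=2N+1$. The form
$$-\big((N+2)x_1-(N+1)x_2\big)^2/N^2$$
has $\omega=(N+1)^2$, because the linear form inside the square is injective on $X$. The two Hessians differ by $O(1/N)$. Yet $\mu=\log N+O(1)$ for the first, and $\mu=2\log N+O(1)$ for the second.

**The hypothesis and an additive term are needed.** Let $X$ be a box in which no variable is fixed. If $H_{cc}$ had a negative eigenvalue, a segment in the corresponding direction would give $\omega=\infty$, and no convexification would exist. Also, $X$ contains $2^{n_d}$ points whose pairwise midpoints lie outside $\Lambda$. The parity argument for (2) then gives $\mu\ge n_d$, even when $\omega=1$. So the additive term in Theorem 5.1 is best possible up to the factor $\log n$. It also follows that Theorem 4.5(a) is always within a factor $O(\log n)$ of the minimum.

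**General constraints need some restriction on $n_d$.** Given a system $A'y\le b'$, consider the integer points with
$$0\le y_i\le y_0\le1,\qquad A'y\le b'y_0,\qquad0\le z\le Ny_0,$$
and let $q=-z^2$. Then $\omega=1$ if the system has no binary solution, and $\omega=N+1$ otherwise. Suppose that a polynomial time algorithm always returned a convexification with at most $\log\omega+\operatorname{poly}(n)$ integer variables. Choosing $\log N$ larger than this polynomial and counting the integer variables would decide binary feasibility. No such algorithm exists unless $\mathrm P=\mathrm{NP}$.

## 7 Conclusions

For bounded rational MIQPs whose Hessian is positive semidefinite on the continuous variables, the midpoint bound determines the least number of integer variables in an exact convexification, up to $O(n_d\log n)$. A sequence of linear transformations, followed by linear constraints and one convex quadratic term, reaches this bound. For boxes, and for general constraints with fixed $n_d$, it does so with polynomial size.

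The results concern the number of integer variables and the size of the formulation. The constants have not been optimised, and no claim is made about the strength of the continuous relaxation or about solution times. It remains open whether the excess can be reduced to $O(n_d)$.

## References

1. Billionnet, A., Elloumi, S., Lambert, A.: Extending the QCR method to general mixed-integer programs. Math. Program. **131**, 381–401 (2012)
2. Xia, Y., Han, Y.-W.: A mixed-binary convex quadratic reformulation for box-constrained nonconvex quadratic integer program. arXiv:1401.5881 (2014)
3. Newby, E., Ali, M.M.: A note on convex reformulation schemes for mixed integer quadratic programs. J. Optim. Theory Appl. **160**, 457–469 (2014)
4. Newby, E., Ali, M.M.: Linear transformation based solution methods for non-convex mixed integer quadratic programs. Optim. Lett. **11**, 967–981 (2017)
5. Pörn, R., Harjunkoski, I., Westerlund, T.: Convexification of different classes of non-convex MINLP problems. Comput. Chem. Eng. **23**, 439–448 (1999)
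6. Lubin, M., Vielma, J.P., Zadik, I.: Mixed-integer convex representability. Math. Oper. Res. **47**, 720–749 (2022)
7. Cevallos, A., Weltge, S., Zenklusen, R.: Lifting linear extension complexity bounds to the mixed-integer setting. arXiv:1712.02176 (2017)
8. Del Pia, A.: An approximation algorithm for indefinite mixed integer quadratic programming. arXiv:2211.16442 (2022)
9. Del Pia, A.: Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386 (2026)
10. Ari, C., Hildebrand, R.: Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889 (2026)
11. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
12. Beach, B., Hildebrand, R., Huchette, J.: Compact mixed-integer programming formulations in quadratic optimization. J. Glob. Optim. **84**, 869–912 (2022)
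13. Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Oper. Res. **38**, 127–138 (1990)
14. Banaszczyk, W.: New bounds in some transference theorems in the geometry of numbers. Math. Ann. **296**, 625–635 (1993)
15. Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. Math. Ann. **261**, 515–534 (1982)
16. Micciancio, D., Voulgaris, P.: A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. SIAM J. Comput. **42**, 1364–1391 (2013)
17. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. Math. Program. **10**, 147–175 (1976)
18. Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. **8**, 538–548 (1983)
19. Del Pia, A.: Convex quadratic sets and the complexity of mixed integer convex quadratic programming. arXiv:2311.00099 (2023)
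20. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
21. Balas, E.: Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. SIAM J. Algebraic Discrete Methods **6**, 466–486 (1985)
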